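# The Optimal Approximation Guarantee for Two Uncoordinated Players Is 1/4

Claude

*Autonomous unpublished manuscript*

***Abstract*—The approximation guarantee of fictitious play assumes that both players simulate the same run. If they simulate it separately, on copies of the game that differ by arbitrarily little, the guarantee is lost. In this paper, we ask what two players can guarantee in that situation, using any algorithm, in games of any size. Each player sees every payoff to within $\delta$, and the players cannot communicate. We show that the optimal guarantee tends to exactly $1/4$ as $\delta$ tends to $0$. For the upper bound, we introduce a variant of fictitious play that reaches a $(1/4+O(1/r))$-equilibrium in $r$ rounds. We then run it on convex sets of strategies, so that the players need not agree on the exact payoffs, on how to break ties, or on who is player 1. For fixed $r$, this takes polynomial time. The same algorithm nearly solves games that are nearly zero-sum. We also prove a lower bound of $(1+\delta)/4$, which holds even with unlimited computation.**

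## I. Introduction

An algorithm for computing a Nash equilibrium returns two strategies. When it is used to decide how to play, however, each player runs it on her own and keeps only one of them. The profile that is played thus comes from two executions, whose inputs may have been estimated or rounded separately. In a zero-sum game this is harmless, because any two nearly optimal strategies form an approximate equilibrium. In this paper, we determine how much it costs in general two-player games.

### A. Approximate equilibrium and coordination

For payoffs in $[0,1]$, the approximation known to be achievable in polynomial time has improved from $1/2$ [6] through $0.364$ [3] and $0.3393$ [18] to $1/3$ [7]. The best published guarantees that we know of are $0.30954$ for general games [15] and $1-1/\sqrt2\approx0.293$ for symmetric games [17]. (We omit arbitrarily small additive terms.) All of these results concern a single execution of the algorithm.

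Conitzer [5] argued that such a guarantee is not enough for actual play. Taking the algorithm of [6] as an example, he observed that its users must agree on their roles, on an initial strategy, and on the choice among best responses. He also asked for an algorithm that treats the players symmetrically and does well on nearly zero-sum games, without treating those games as a separate case.

### B. Fictitious play without coordination

These considerations led Conitzer to fictitious play [4], in which each player repeatedly best-responds to the other's history. He proved that $r$ rounds give an $(r+1)/(2r)$-equilibrium, and he analyzed players who disagree about $r$. Goldberg *et al.* [13] showed that the constant $1/2$ cannot be improved by running longer, even in finite games.

Conitzer's analysis assumes that the two simulations make identical choices, and this assumption is fragile. Consider the symmetric game with actions $0,1,2$ and the following payoffs for player 1:

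$$\begin{pmatrix}0&0&0\\ 1/2&1&0\\ 1/2&0&1\end{pmatrix}$$

Let both simulations start at action $0$. In player 1's copy of the game, the payoff of action $1$ against action $0$ is too high by $\delta$, for both roles. In player 2's copy, the same is true of action $2$. Then player 1 puts probability $1-1/r$ on action $1$, and player 2 puts the same probability on action $2$. Each could gain at least $1-1/r$ by deviating, however small $\delta>0$ is.

What can the best algorithm guarantee here? With identical copies and unlimited computation the answer is $0$, since the players can agree in advance on an equilibrium of every game. We show that with vanishing but positive noise the answer is $1/4$.

Section III gives a variant of fictitious play with this guarantee for a single run. Section IV shows how two players can execute it independently. Section V proves that no algorithm does better.

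### C. Relation to earlier work

The closest model is that of Goldberg and Pastink [12], in which the players cannot communicate and each sees only her own payoffs. They place the optimal guarantee between $0.501$ and $3/4$. In our model each player approximately sees both matrices, and $1/2+O(\delta)$ is easy to obtain. Each player mixes equally between her maximin strategy and a strategy that holds the opponent to his security level. Up to $O(\delta)$, a player with security level $v$ then earns at least $v/2$, and no deviation earns more than $(1+v)/2$.

Pauly [16] studies the discontinuity of selecting exact equilibria. Feinstein [10] studies the continuity of the set of all approximate equilibria, whose members need not be interchangeable. Balcan and Braverman [2] treat games whose equilibria are assumed to be stable under perturbation. We make no assumption on the game.

Our algorithm is more demanding than fictitious play, in that it solves linear programs and may use large supports. Large supports are unavoidable for any guarantee below $1/2$ [9]. As a by-product, its guarantee is better than those of [15] and [17], although it does not rely on a shared execution. Our lower bound does not apply to algorithms that do rely on one.

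## II. Definitions

A game $G$ consists of finite action sets $S,T$ and utilities $u_1,u_2:S\times T\to[0,1]$. We write $\Delta(S)$ and $\Delta(T)$ for the sets of mixed strategies. We extend $u_1,u_2$ bilinearly to arbitrary nonnegative weight vectors, and call the sum of a vector's entries its *mass*.

Player 1's *regret* at $(\sigma,\tau)$ is $\max_s u_1(s,\tau)-u_1(\sigma,\tau)$, and player 2's is defined in the same way. The pair is an *$\epsilon$-equilibrium* if both regrets are at most $\epsilon$. For games with the same action sets, $\|G-G'\|$ is the largest difference between corresponding payoffs.

A *rule* $F=(F_1,F_2)$ assigns to every game a mixed strategy for each player. Its *guarantee at noise $\delta$*, written $\epsilon_F(\delta)$, is the least $\epsilon$ such that

$$(F_1(G'),F_2(G''))\text{ is an $\epsilon$-equilibrium of }G\quad\text{whenever}\quad\|G'-G\|\le\delta,\ \|G''-G\|\le\delta .$$

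This must hold for games of all sizes. The optimal guarantee is $\epsilon^*(\delta)=\inf_F\epsilon_F(\delta)$.

A rule need not be continuous or computable, and it may use the names of the actions and players. A player's private randomization counts as part of her mixed strategy. There is no shared random signal.

## III. Computing approximate equilibria using balanced fictitious play

In this section, we consider one run on one game. We change fictitious play in two ways. The players respond to each other's current choice as well as to the history, and their histories may grow at different speeds.

Fix an even $r\ge150$. For $1\le i\le r$, let $a_i=(i-1/2)/r$ and $b_i=1-a_i$. These are the candidate speeds. The histories are weight vectors $X$ on $S$ and $Y$ on $T$, initially zero, with masses $p$ and $q$. For mixed strategies $x,y$, define

$$W(x,y)=\big[p\,u_1(x,y)-u_1(X,y)\big]-\big[q\,u_2(x,y)-u_2(x,Y)\big].$$

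We will always have $p+q\le1$, so $|W|\le1$. Let $\Gamma_i$ be the auxiliary game in which players 1 and 2 receive, respectively,

$$a_i\,u_1(x,Y)+b_i\,W(x,y)\qquad\text{and}\qquad b_i\,u_2(X,y)-a_i\,W(x,y).$$

This game can be solved as a zero-sum game. Indeed, let

$$Z_i(x,y)=a_i^2\,u_1(x,Y)+a_ib_i\,W(x,y)-b_i^2\,u_2(X,y).$$

A change in $x$ changes $Z_i$ by $a_i$ times player 1's gain in $\Gamma_i$. A change in $y$ changes $Z_i$ by $-b_i$ times player 2's gain.

A round of *balanced fictitious play* is as follows.

1) For each $i$, choose any $(1/r)$-equilibrium $(x_i,y_i)$ of $\Gamma_i$, and any $w_i\in[-1,1]$ with $|w_i-W(x_i,y_i)|\le1/r$.
2) Let $g_i=w_i+(b_i-a_i)/4$, so that $|g_i|\le5/4$. Let $\pi$ be the unique probability vector with $\pi_i(2+g_i)=\pi_{i+1}(2-g_{i+1})$ for $1\le i<r$.
3) Let $\xi=\sum_i\pi_ia_ix_i$ and $\eta=\sum_i\pi_ib_iy_i$. Add $\xi/r$ to $X$ and $\eta/r$ to $Y$.

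We write $a$ and $b$ for the masses of $\xi$ and $\eta$. Since $a+b=1$, we have $p+q=k/r$ after $k$ rounds. After $r$ rounds, the output is $(\sigma,\tau)=(X/p,Y/q)$.

With equal masses and equal speeds, each player uses $u_1+u_2$ against the history and plays the zero-sum game $u_1-u_2$ against the current choice. This split into cooperative and competitive parts is the one used by Kalai and Kalai [14], and Bosse *et al.* [3] also start from $u_1-u_2$. Weighting the two players' regrets against each other appears in [18].

Step 2 keeps either player from bearing too much of the regret. It chooses a stationary distribution of a Markov chain, a device familiar from calibrated forecasting [11]. The first lemma gives the property that we need.

*Lemma 1:* $\sum_i\pi_ia_ig_i\ge-1/r$ and $\sum_i\pi_ib_ig_i\le1/r$.

*Proof:* By the definition of $\pi$, there are positive numbers $J_0,\dots,J_r$ with $J_i=\pi_i(2+g_i)$ and $J_{i-1}=\pi_i(2-g_i)$ for $1\le i\le r$. Hence

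$$\tfrac irJ_i-\tfrac{i-1}rJ_{i-1}=2\pi_i\big(a_ig_i+\tfrac1r\big),$$

$$\big(1-\tfrac ir\big)J_i-\big(1-\tfrac{i-1}r\big)J_{i-1}=2\pi_i\big(b_ig_i-\tfrac1r\big).$$

Summed over $i$, the left-hand sides give $J_r\ge0$ and $-J_0\le0$. ■

Let $\phi(z)=z(2z-1)/4$, which is convex. With $X,Y,p,q$ taken at the start of a round, define

$$D_1(s)=a\,u_1(s,Y)+b\,u_2(s,Y)+p\,u_1(s,\eta)-q\,u_2(s,\eta)-u_1(\xi,Y)-u_1(X,\eta),$$

$$D_2(t)=b\,u_2(X,t)+a\,u_1(X,t)+q\,u_2(\xi,t)-p\,u_1(\xi,t)-u_2(X,\eta)-u_2(\xi,Y).$$

*Lemma 2:* For all $s\in S$ and $t\in T$, $D_1(s)\le-\phi(b)+3/r$ and $D_2(t)\le-\phi(a)+3/r$.

*Proof:* Expanding $a,b,\xi,\eta$ gives

$$D_1(s)=\sum_i\pi_i\big[a_iu_1(s,Y)+b_iW(s,y_i)-a_iu_1(x_i,Y)\big].$$

By step 1, the $i$th bracket is at most

$$b_iW(x_i,y_i)+1/r\le b_iw_i+2/r=b_ig_i-\phi(b_i)+2/r.$$

Similarly,

$$D_2(t)=\sum_i\pi_i\big[b_iu_2(X,t)-a_iW(x_i,t)-b_iu_2(X,y_i)\big],$$

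and here the $i$th bracket is at most $-a_iw_i+2/r=-a_ig_i-\phi(a_i)+2/r$. Both claims now follow from Lemma 1 and Jensen's inequality. ■

*Lemma 3:* After $k\ge1$ rounds, with $m=k/r$, every $s\in S$ satisfies

$$p\,u_1(s,Y)-u_1(X,Y)\le\frac{q^2}4-\frac{q(q-p)}{4m}+\frac{13m}{4r}.$$

The same holds with the players' roles exchanged.

*Proof:* Fix $s$ and let $c=u_2(s,Y)$. Consider the potential

$$H=p\,u_1(s,Y)-u_1(X,Y)-c(q-c),$$

which starts at $0$. In a given round, let $c'=u_2(s,\eta)\in[0,b]$. The term $c(q-c)$ increases by

$$\tfrac1r\big[qc'-bc+2c(b-c')\big]+\tfrac1{r^2}c'(b-c').$$

Therefore $H$ increases by exactly

$$\tfrac1r\big[D_1(s)-2c(b-c')\big]+\tfrac1{r^2}\big[a\,u_1(s,\eta)-u_1(\xi,\eta)-c'(b-c')\big].$$

All subtracted terms are nonnegative, and $a\,u_1(s,\eta)\le ab\le1/4$. By Lemma 2, the increase is at most $\frac1r\big[-\phi(b)+\frac{13}{4r}\big]$.

The average of $b$ over the first $k$ rounds is $q/m$, where $q$ is now the mass after those rounds. So Jensen's inequality gives

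$$H\le-m\,\phi(q/m)+\frac{13m}{4r}=-\frac{q(q-p)}{4m}+\frac{13m}{4r}.$$

The claim follows because $c(q-c)\le q^2/4$. The argument for player 2 is the same, using $D_2$. ■

*Theorem 1:* Every run of balanced fictitious play ends with $p,q\ge1/8$, and its output is a $(1/4+30/r)$-equilibrium.

*Proof:* First apply Lemma 3 after $r/2$ rounds, with $s$ a best response to $Y$. The left-hand side is nonnegative, so

$$q(q-2p)\le\frac{13}{2r}<\frac3{64}.$$

If $p\le1/8$ at that time, then $q\ge3/8$ and $q-2p\ge1/8$, which is a contradiction. Hence $p>1/8$, and symmetrically $q>1/8$. The masses only grow, so at the end $pq\ge7/64$.

Now apply Lemma 3 with $m=1$. It gives

$$pq\,\big[u_1(s,\tau)-u_1(\sigma,\tau)\big]\le\frac{pq}4+\frac{13}{4r}.$$

Dividing by $pq$ bounds player 1's regret by $1/4+30/r$. The bound for player 2 is symmetric. ■

The algorithm does much better on games that are close to zero-sum.

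*Theorem 2:* If $u_1+u_2$ is within $\gamma$ of a constant, then the output of every run is an $O(\gamma+(\log r)/r)$-equilibrium. The implied constant is absolute.

*Proof:* Let $u$ be $u_1$ minus its minimax value. After $k\ge1$ rounds, let $m=k/r$ and

$$\alpha=\max_su(s,Y),\qquad\beta=-\min_tu(X,t),\qquad E_k=\alpha+\beta.$$

Then $\alpha,\beta\ge0$ and $E_k\le m$.

Consider round $k+1$. Adding a constant to $u_1$ or $u_2$ does not change the expressions $D_1,D_2$. Hence substituting $(u,-u)$ for $(u_1,u_2)$ changes $D_1(s)+D_2(t)$ by at most $2\gamma(bq+bp+aq)\le2\gamma m$. Since $\phi(a)+\phi(b)=(a-b)^2/4$, Lemma 2 gives

$$m\big[u(s,\eta)-u(\xi,t)\big]\le(b-a)\big[u(s,Y)+u(X,t)\big]-\frac{(a-b)^2}4+\frac6r+2\gamma m .$$

Write $u(s,Y)-u(X,t)=E_k-z$, where $z\ge0$. Then $|u(s,Y)|+|u(X,t)|\le E_k+z$, so the right-hand side is at most $E_k^2+z+6/r+2\gamma m$.

The round increases $u(s,Y)-u(X,t)$ by $1/k$ times the left-hand side. Using $z/k\le z$ and $E_k\le k/r$, and maximizing over $s$ and $t$, we obtain

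$$E_{k+1}\le\Big(1+\frac1r\Big)E_k+\frac6{rk}+\frac{2\gamma}r.$$

As $E_1\le1/r$, it follows that $E_r=O(\gamma+(\log r)/r)$. At the end of the run,

$$\max_su_1(s,\tau)-\min_tu_1(\sigma,t)=\alpha/q+\beta/p\le8E_r.$$

Thus player 1's regret is at most $8E_r$, and player 2's is at most $8E_r+2\gamma$. ■

## IV. Running the algorithm on separate copies of the game

Two runs of balanced fictitious play can still diverge. Smoothing the responses is not a size-independent remedy, because any nearly optimal smooth choice among $n$ options has Lipschitz constant $\Omega(\log n)$ from $\ell_\infty$ to $\ell_1$ [8].

Instead, we keep a convex set of histories for each player, such that *every* pairing of them arises from a valid run. These sets will move only slightly when the payoffs change, whatever the size of the game.

The basic operation is the following. Let $\lambda=1/(4r^3)$. Let $\mathcal A,\mathcal B$ be nonempty compact convex sets in finite-dimensional normed spaces, and let $Z$ be bilinear, with minimax value $v$ on $\mathcal A\times\mathcal B$. To *trim* $(\mathcal A,\mathcal B)$ by $Z$ is to replace the two sets, simultaneously, by

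$$\{A\in\mathcal A:\min_{B\in\mathcal B}Z(A,B)\ge v-\lambda\}\quad\text{and}\quad\{B\in\mathcal B:\max_{A\in\mathcal A}Z(A,B)\le v+\lambda\}.$$

These sets are again nonempty, compact and convex. Every surviving pair has $|Z(A,B)-v|\le\lambda$, and neither side can gain more than $2\lambda$ by deviating within its untrimmed set.

The next lemma is a version of the known stability of near-optimal sets in convex optimization [1]. Distances between sets are Hausdorff distances.

*Lemma 4:* Consider two triples $(\mathcal A,\mathcal B,Z)$ and $(\mathcal A',\mathcal B',Z')$ in which all sets have diameter at most $2$, and corresponding sets are within distance $d$. Suppose that $|Z(A,B)-Z'(A',B')|\le\mu$ for all points of these sets with $\|A-A'\|\le d$ and $\|B-B'\|\le d$. Then the values differ by at most $\mu$, and corresponding trimmed sets are within $d+4\mu/\lambda$.

*Proof:* Let $f(A)=\min_{B\in\mathcal B}Z(A,B)$, and define $f'$ likewise. Both functions are concave, and $|f(A)-f'(A')|\le\mu$ whenever $\|A-A'\|\le d$. So their maxima $v,v'$ differ by at most $\mu$.

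Suppose that $A$ survives, and take $A'\in\mathcal A'$ within $d$ of it. Then $f'(A')\ge v'-\lambda-2\mu$. Move $A'$ a fraction $2\mu/(\lambda+2\mu)$ of the way to a maximizer of $f'$. By concavity, the resulting point survives, and it has moved by at most $4\mu/\lambda$. The other three directions are symmetric. ■

The algorithm maintains a set $\mathcal X$ of weight vectors of common mass $p$, and a set $\mathcal Y$ of weight vectors of common mass $q$. Both start as $\{0\}$. A round is as follows.

a) Let $\mathcal A=\mathcal X\times\Delta(S)^r$ and $\mathcal B=\mathcal Y\times\Delta(T)^r$. We write their elements as $A=(X,x_1,\dots,x_r)$ and $B=(Y,y_1,\dots,y_r)$.

b) Trim by $\frac1r\sum_iZ_i(x_i,y_i)$.

c) For $i=1,\dots,r$ in turn, trim by $W(x_i,y_i)$, and let $w_i$ be the minimax value used in this trim.

d) Compute $\pi$ from the $w_i$ as in step 2. Replace $\mathcal X$ by $\{X+\frac1r\sum_i\pi_ia_ix_i:A\in\mathcal A\}$, and $\mathcal Y$ by $\{Y+\frac1r\sum_i\pi_ib_iy_i:B\in\mathcal B\}$.

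In (b) and (c), the histories $X,Y$ that appear in $Z_i$ and $W$ are components of $A$ and $B$, while $p,q$ are fixed numbers. So these functions are bilinear in $(A,B)$, as trimming requires. After $r$ rounds, the output is the pair of sets $\Sigma_1(G)=\mathcal X/p$ and $\Sigma_2(G)=\mathcal Y/q$.

*Lemma 5:* Every pair in $\Sigma_1(G)\times\Sigma_2(G)$ is the output of some run of balanced fictitious play on $G$.

*Proof:* We show by induction that, after each round, every pair in $\mathcal X\times\mathcal Y$ is the state of some run. Take a pair from the new sets, and tuples $A,B$ that produce it in (d). Their first components $(X,Y)$ are the state of a run, by induction. It remains to check that their other components are a valid choice in step 1.

The tuples survived (b). So replacing $x_i$ by any $s$ raises $\frac1r\sum_jZ_j$ by at most $2\lambda$. Hence player 1 can gain at most $2\lambda r/a_i\le4\lambda r^2=1/r$ in $\Gamma_i$, and the same holds for player 2. The tuples also survived (c), so $|W(x_i,y_i)-w_i|\le\lambda\le1/r$. Finally, $|w_i|\le1$ because $|W|\le1$. ■

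*Theorem 3:* There is a constant $K_r=r^{O(r^2)}$, independent of the game and its size, with the following property. If $\|G'-G\|\le\delta$ and $\|G''-G\|\le\delta$, then every pair in $\Sigma_1(G')\times\Sigma_2(G'')$ is an $\epsilon$-equilibrium of $G$, where

$$\epsilon=1/4+30/r+K_r\delta.$$

For fixed $r$ and rational payoffs, an element of each set can be computed in polynomial time.

*Proof:* We measure the distance between tuples by the largest $\ell_1$ distance between their components. All sets then have diameter at most $2$.

Call the executions on $G$ and $G'$ *$d$-close* at a given moment if their payoffs, masses, current sets, and the values $w_i$ found so far in the round are all within $d$ of each other. They start $\delta$-close, and (a) preserves closeness.

Suppose that the executions are $d$-close before a trim, and take corresponding tuples within distance $d$. All components have mass at most $1$, so each term $u_j(\cdot,\cdot)$ differs by at most $3d$. Therefore $W$ differs by at most $2d+3d(p+q)+6d\le11d$. Each $Z_i$ differs by at most $3d(a_i^2+b_i^2)+11d\,a_ib_i\le11d$. By Lemma 4, the executions are $(1+44/\lambda)d$-close after the trim.

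Suppose next that they are $d$-close before (d). We have $\pi_{i+1}/\pi_i=(2+g_i)/(2-g_{i+1})$, with numerator and denominator at least $3/4$. So the logarithm of this ratio differs between the executions by at most $8d/3$, and each $\log(\pi_j/\pi_i)$ differs by at most $3rd$. It follows that $\pi_i'\ge e^{-3rd}\pi_i$ for all $i$, and hence $\|\pi-\pi'\|_1\le6rd$. The new sets and masses are therefore within $d+(d+6rd)/r\le8d$.

After $r$ rounds, the executions are $d$-close for

$$d=\big(8(1+44/\lambda)^r\big)^r\,\delta=r^{O(r^2)}\delta.$$

By Lemma 5 and Theorem 1, the final masses are at least $1/8$. So $\Sigma_1(G')$ is within $16d$ of $\Sigma_1(G)$. In the same way, $\Sigma_2(G'')$ is within $16d$ of $\Sigma_2(G)$.

Thus any pair in $\Sigma_1(G')\times\Sigma_2(G'')$ is within $16d$, in each strategy, of the output of a run on $G$. Such a move changes each regret by at most $48d$, and Theorem 1 gives the bound.

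For the running time, we represent each set as a linear image of a rational polyhedron. By linear programming duality, the condition $\min_{B\in\mathcal B}Z(A,B)\ge z$ can be expressed by linear constraints on $A$, $z$ and new dual variables. This lets us compute the value and describe the trimmed sets in polynomial time. Steps (a) and (d) form products and linear images. The total number of these operations depends only on $r$. ■

The same proof extends Theorem 2 to separate copies, with the additional term $K_r\delta$.

Each player may pick any element of her set, so no tie-breaking convention is needed. The sets also do not depend on how the actions are named.

One asymmetry remains. Exchanging the players replaces $i$ by $r+1-i$ and negates $W$, $Z_i$ and $g_i$. This leaves (a), (b) and (d) unchanged, but reverses the order of the trims in (c). We can remove this dependence as well.

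*Corollary 1:* With $K_r=r^{O(r^4)}$, Theorem 3 holds for an algorithm that commutes with exchanging the players. In particular, each player may regard herself as player 1.

*Proof:* We replace (c) as follows. Make $N=4r$ copies $\mathcal A^1,\dots,\mathcal A^N$ of $\mathcal A$, and $N$ copies of $\mathcal B$. Go through the pairs $j<l$ in lexicographic order. For each pair, trim $(\mathcal A^j,\mathcal B^l)$ by the functions $W(x_i,y_i)$ in increasing order of $i$, and trim $(\mathcal A^l,\mathcal B^j)$ by them in decreasing order. These two sequences involve different sets, and exchanging the players merely swaps them.

Let $w_i$ be the average of the $N(N-1)$ values found for index $i$. Replace $\mathcal A$ by the set of averages $\frac1N(\mathcal A^1+\dots+\mathcal A^N)$, and do the same for $\mathcal B$. By convexity, the new sets are contained in the old ones.

On the new sets, $W(x_i,y_i)$ is an average of $N^2$ terms, one for each pair $(j,l)$. The terms with $j\ne l$ are within $\lambda$ of their recorded values, and the other $N$ terms are within $2$ of $w_i$. Hence $|W(x_i,y_i)-w_i|\le\lambda+2/N\le1/r$, and Lemma 5 still holds. Averaging does not increase distances, so the proof of Theorem 3 applies, now with $O(r^3)$ trims per round. ■

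## V. A lower bound when the game and its copies are chosen adversarially

We now show that no rule improves on $1/4$. The idea has two parts. First, in a large coordination game with noisy payoffs, the players can be kept from concentrating on any profitable action. Second, if we gradually make one such action dominant, they must gradually move to it. Halfway there, one of them has regret at least about $1/4$.

Fix a rule $F$ and integers $M\ge L\ge2$, and let $I=\{0,1/M,\dots,1\}$. For $v,c\in I^n$, let $G(v,c)$ be the symmetric $n\times n$ game in which action $j$ pays $v_j$ if the opponent also plays $j$, and pays $c_j$ otherwise.

We first smooth the rule. Add to each of the $2n$ parameters an independent uniform element of $\{0,1/M,\dots,(L-1)/M\}$, capping the result at $1$. Let $\sigma(v,c)$ and $\tau(v,c)$ be the expected outputs of $F_1$ and $F_2$ on this perturbed game. We will use two facts.

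- Changing one parameter by $1/M$ changes the distribution of the perturbed game by at most $1/L$ in total variation. So every probability in $\sigma$ and $\tau$ changes by at most $1/L$.
- If $G(v,c)$ and $G(v,c')$ are within $d$ of $G$, then $(\sigma(v,c),\tau(v,c'))$ is an $\epsilon_F(d+L/M)$-equilibrium of $G$. This follows by averaging each deviation inequality over independent perturbations for the two players.

The next lemma is a counting argument, similar in spirit to the lower bound for smooth choice in [8]. We write $e_i$ for the $i$th unit vector.

*Lemma 6:* There exist $n$, a vector $v\in I^n$, and an action $i$ with $v_i=1$, such that the strategies $\sigma_z=\sigma(v,ze_i)$ and $\tau_z=\tau(v,ze_i)$ satisfy:

1) $\sigma_0(i)+\tau_0(i)\le2/L$;
2) $\sigma_z(j)<2/L$ for all $z\in I$ and all $j\ne i$ with $v_j>0$.

*Proof:* Let $\theta=1/(2L(M+1))$. Draw the $v_j$ independently, with $\Pr[v_j=k/M]$ proportional to $\theta^k$. Let $\mu=\Pr[v_j=1]$, and take $n>2L/\mu$.

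The strategies $\sigma_0,\tau_0$ do not depend on $i$. For each $v$, at most $L$ actions $i$ violate the first condition. So

$$\sum_i\Pr[i\text{ violates condition 1}\mid v_i=1]\le L/\mu<n/2.$$

Fix an $i$ whose term is below $1/2$, and condition on $v_i=1$ from now on.

Fix $z\in I$ and $j\ne i$. Lowering a positive $v_j$ by $1/M$ is an injective map on vectors $v$. It multiplies their probability by $1/\theta$, and it lowers $\sigma_z(j)$ by at most $1/L$. Therefore

$$\Pr[v_j>0\text{ and }\sigma_z(j)\ge2/L]\le\theta\,\Pr[\sigma_z(j)\ge1/L].$$

At most $L$ actions can have probability at least $1/L$. Summing over $j$ and $z$, the second condition fails with probability at most $\theta L(M+1)=1/2$. Hence both conditions hold for some $v$. ■

*Theorem 4:* Let $0<\delta\le1$, and let $F$ be a rule with $\epsilon_F(\delta)<1/2$. Then $\epsilon_F(\delta')\ge(1+\delta)/4$ for every $\delta'>0$.

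*Proof:* Because $\epsilon_F$ is nondecreasing, it suffices to show that $\epsilon_F(\delta')\ge(1+\delta-\delta')/4$ for all $0<\delta'<\delta$.

Let $\epsilon=\epsilon_F(\delta)$. Choose $L$ so large that $\epsilon+4/L<1/2$, and then choose $M$ with $L/M\le\delta'$. Take $v$ and $i$ from Lemma 6, and write

$$G_z=G(v,ze_i),\qquad P_z=\sigma_z(i),\qquad Q_z=\tau_z(i).$$

Suppose that in $G_z$ the players use any of the strategies $\sigma_{z'}$ and $\tau_{z''}$, and that these put probabilities $P$ and $Q$ on $i$. By condition 2 of Lemma 6, the actions other than $i$ contribute at most $2/L$ to either player's payoff. Considering a deviation to $i$, the two regrets are therefore at least

$$(1-P)\big(Q+(1-Q)z\big)-2/L\quad\text{and}\quad(1-Q)\big(P+(1-P)z\big)-2/L.\tag{1}$$

If $z\le\delta-\delta'$, then $(\sigma_0,\tau_z)$ is an $\epsilon$-equilibrium of $G_0$. Since $P_0\le2/L$, (1) gives $Q_z\le\epsilon+4/L<1/2$. In the same way, $P_z<1/2$.

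On the other hand, $(\sigma_1,\tau_1)$ is an $\epsilon$-equilibrium of $G_1$. So (1) gives $P_1,Q_1>1/2$.

Let $z$ be the first point of $I$ with $P_z+Q_z>1$. Then $z>\delta-\delta'$ and $P_z+Q_z\le1+2/L$. Suppose that $P_z\le Q_z$; the other case is symmetric. Then $P_z\le1/2+1/L$ and $Q_z\ge1/2$. Since $(\sigma_z,\tau_z)$ is an $\epsilon_F(\delta')$-equilibrium of $G_z$, (1) gives

$$\epsilon_F(\delta')\ge\Big(\frac12-\frac1L\Big)\frac{1+z}2-\frac2L\ge\frac{1+\delta-\delta'}4-\frac3L.$$

Letting $L\to\infty$ completes the proof. ■

Theorem 4 also shows that no single rule has a guarantee tending to $1/4$ as the noise vanishes. To approach $1/4$, the rule must be tuned to the noise level, as ours is through $r$.

For small $\delta$, we can choose $r$ of order $\sqrt{\log(1/\delta)/\log\log(1/\delta)}$ so that $K_r\le\delta^{-1/2}$ in Theorem 3. Together with Theorem 4, this gives our main result.

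*Theorem 5:* As $\delta\to0$ with $\delta>0$, the optimal guarantee for two uncoordinated players satisfies

$$\frac14+\frac\delta4\;\le\;\epsilon^*(\delta)\;\le\;\frac14+O\!\left(\sqrt{\frac{\log\log(1/\delta)}{\log(1/\delta)}}\right).$$

In particular, $\lim_{\delta\downarrow0}\epsilon^*(\delta)=1/4$, whereas $\epsilon^*(0)=0$.

## VI. Conclusions

We considered two players who compute their strategies separately, from slightly different copies of a game. Ordinary fictitious play gives them essentially no guarantee. We showed that the best guarantee that is independent of the size of the game tends to $1/4$ as the difference between the copies vanishes. Balanced fictitious play, run on convex sets, comes arbitrarily close to this value in polynomial time, so unlimited computation does not improve the constant. It needs no convention about ties, names of actions, or roles, and it nearly solves games that are nearly zero-sum.

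The constant $K_r$ is far too large for practical use, and the rate at which $\epsilon^*(\delta)$ approaches $1/4$ remains open. Our lower bound uses games that are very large relative to $1/\delta$, and it uses the independence of the players' choices. It would be interesting to find the optimal constant when the noise may shrink with the size of the game, or when the players share a random signal.
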